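\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\O{\mathcal{O}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\cA{\mathcal{A}}
\def\Rval{R^{\mathrm{val}}}
\def\Rreg{R^{\mathrm{reg}}}
\def\tail{\overline{\Phi}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Gaussian Process Optimization with Regret Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The erratum to the \textsf{GP-MI} paper of Contal, Perchet and Vayatis states that
their exponential improvement of the cumulative regret survives if the learner
observes its instantaneous regret. We determine how far this feedback can lower the
expected cumulative regret, compared with exact function values. Under an entropy
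condition met by all the usual kernels, a regret $\O(T^\beta)$ with regret feedback
implies a regret $\O(T^{1/(2-\beta)}\log^4T)$ without it. For every $\beta\in[0,1)$
we construct a continuous Gaussian process on $[0,1]$ for which this exponent is
exact. In particular, one fixed prior has bounded regret with the feedback and regret
$T^{1/2-o(1)}$ without it, and no polylogarithmic rate can be reached from an
exponent above $1/2$. We also show that for the squared exponential kernel no
algorithm satisfies the guarantee stated in the erratum.
\end{abstract}

\section{Introduction}
Gaussian processes (GP) are the standard model for optimizing a function that is
expensive to evaluate. The reference guarantee is that of \textsf{GP-UCB}
\cite{srinivas}, whose cumulative regret $R_T$ is of order $\sqrt{T\gamma_T}$ up to
logarithms, where $\gamma_T$ is the maximum mutual information of $T$ queries.
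Contal, Perchet and Vayatis \cite{cpv} announced for their \textsf{GP-MI} algorithm
the bound
\begin{equation}\label{eq:cpv}
\Pr\Big[R_T\le5\sqrt{\alpha C_1\gamma_T}+4\sqrt\alpha\Big]\ge1-\delta,
\qquad\alpha=\log\tfrac2\delta,\quad C_1=\tfrac{2}{\log(1+\sigma^{-2})},
\end{equation}
which is polylogarithmic in $T$ for the squared exponential (RBF) kernel. Their
erratum withdraws it for observations with noise of variance $\sigma^2$, and maintains
it for a learner who observes the instantaneous regret. For noisy observations,
$\sqrt T$ is now known to be unavoidable \cite{scarlett,pwucb}. These lower bounds
are caused by the noise, so they do not apply to the model of the erratum. Neither do
the analyses of noise-free optimization \cite{grunewalder,freitas}, in which the
learner receives nothing but function values.

Regret feedback is closely related to knowing the maximum of the function. With
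finitely many arms, this knowledge can turn a logarithmic regret into a bounded one
\cite{lai,bpr}. Over H\"older classes, it allows adaptation to an unknown smoothness
\cite{locatelli}. In Bayesian optimization it is exploited in \cite{nguyen}, where the
gains are shown experimentally. We know of no published bound on its value under a
general Gaussian prior. The difficulty is that the maximum is an exact real number,
and its digits may describe the location of good points.

We make two contributions. The first is a lower bound on the regret under regret
feedback, valid prior by prior, in terms of the optimal regret under ordinary
feedback. The second is a family of priors that attain this bound for every exponent.
Together they show that an exponential speed-up from $\sqrt T$ does occur for some
priors, and that $\sqrt T$ is the largest power from which it can occur.
Section~\ref{sec:setup} describes the model and the simulation scheme behind the lower
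bound. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves
them, and Section~\ref{sec:practice} discusses their scope.

\section{Regret feedback and the \textsf{Guess-and-Replay} algorithm}\label{sec:setup}
\subsection{Sequential optimization with three kinds of feedback}
Let $\X$ be a compact metric space, $f:\X\to\R$ a continuous function, and
$M=\max_\X f$. A query $x_t$ has value $y_t=f(x_t)$ and regret $r_t=M-y_t$. The
cumulative regret is $R_T=\sum_{t\le T}r_t$, and the simple regret after $n$ queries
is $\min_{t\le n}r_t$. A policy chooses $x_t$ as a Borel function of
\begin{itemize}
\item $y_1,\dots,y_{t-1}$, for a \emph{value policy};
\item $r_1,\dots,r_{t-1}$, for a \emph{regret policy}, which is the model of the erratum;
\item $M,y_1,\dots,y_{t-1}$, for an \emph{informed policy}.
\end{itemize}
Every regret policy is an informed policy. Policies may use an independent random
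seed, which can be fixed without increasing a given expected regret. If $A$ is
informed, $A_m$ denotes the value policy obtained by giving it the number $m$ in place
of $M$. It is defined on all histories, including those that contradict $M=m$. We
write $\Rval_T$ and $\Rreg_T$ for the infimum of $\E R_T$ over value policies and over
regret policies.

\subsection{The Gaussian process framework}
\paragraph{Prior.}
The function $f$ is a centered GP with continuous paths and known kernel $k$. Its
width is $w=\E M$, which we assume positive. Let $N(\varepsilon)$ be the least integer
$N\ge3$ for which some map $\pi:\X\to\X$ with at most $N$ values satisfies
$\E\|f-f\circ\pi\|_\infty\le\varepsilon$. It is finite by uniform continuity and
dominated convergence. We call the prior \emph{tame} if
\[
\log\log N(\varepsilon)=\O\big(\log(1/\varepsilon)\big)\quad\text{as }\varepsilon\to0 .
\]
For a H\"older kernel on a compact subset of $\R^d$, Dudley's entropy bound shows that
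$N(\varepsilon)$ itself is polynomial in $1/\varepsilon$. The linear, RBF and Mat\'ern
priors are therefore tame, with a whole exponential to spare.

\paragraph{Classical tools.}
Gaussian measures are log-concave \cite{borell}: if $K\subset C(\X)\times\R^j$ is
closed and convex, then $u\mapsto\Pr[(f,u)\in K]$ is log-concave, whatever the mean of
$f$. The supremum of a GP with variances at most $s^2$ has variance at most $s^2$, and
deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2s^2}$
\cite{blm}. For any $x_0\in\X$, the inequality $\E\max(f(x),f(x_0))\le w$ gives
$\mathrm{Var}(f(x)-f(x_0))\le2\pi w^2$. Hence, with $\Omega=\max f-\min f$,
\begin{equation}\label{eq:moments}
\E\big(M-f(x_0)\big)^2\le8w^2,\qquad\E\Omega=2w,\qquad\E\Omega^2\le32w^2 .
\end{equation}
The standard normal density $\varphi$ and tail function $\tail$ satisfy
\begin{equation}\label{eq:mills}
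\varphi(a)\le(1+a_+)\,\tail(a)\quad\text{for all }a\in\R .
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line.
They are absolute, except in Section~\ref{sec:example} where they depend on $\beta$.

\paragraph{Bayesian inference.}
After finitely many queries of a value policy, the posterior is the law of $\mu+G$,
where $\mu$ is the posterior mean and $G$ is a centered GP. It depends only on the
list of queries and answers. The prior is the law of $G$ plus an independent centered
GP of finite rank. By Jensen's inequality, $\E\max G\le w$ and
$\E\|G-G\circ\pi\|_\infty\le\E\|f-f\circ\pi\|_\infty$.

\subsection{The \textsf{Guess-and-Replay} algorithm}
Algorithm~\ref{alg} turns a deterministic informed policy $A$ with $n$ queries into a
value policy. For an accuracy $\varepsilon\in(0,w]$, set
\[
\Lambda=\log\Big(\frac{3nw}{\varepsilon}\log N(\varepsilon)\Big),\qquad
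\eta=\frac{\varepsilon^2}{128\,w\log N(\varepsilon)},\qquad
J=\Big\lceil\frac{8w^2}{\varepsilon\eta}\Big\rceil .
\]
Each round guesses the maximum and runs $A$ as if the guess were exact. It almost
surely is not, and $A$ may notice. We show that the run nevertheless has a fair chance
either to improve the best value found or to bring information on $M$. Sampling a
value for $M$ and measuring progress by its entropy are ideas from max-value entropy
search \cite{hoffman,mes}. Charging regret to an entropy budget follows \cite{russo}.

\begin{algorithm}[t]
\caption{\textsf{Guess-and-Replay}$(A,\varepsilon)$}\label{alg}
\begin{algorithmic}
\STATE Query an arbitrary point $x_0$ and observe $y_0$
\FOR{rounds $i=0,1,2,\dots$}
\STATE $z\gets$ the smallest median of $M$ under the current posterior
\STATE $\hat x\gets$ a maximizer of the current posterior mean
\STATE Draw $u$ with density $1/(u\log J)$ on $[4\eta,4J\eta]$
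\STATE Run $A_{z+u}$ for $n$ queries, starting it from an empty history
\STATE Query $\hat x$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:main}
\subsection{A lower bound for every prior}
We begin with the intermediate result from which our lower bounds follow.

\begin{theorem}[Regret bound for the simulation scheme]\label{thm:sim}
Let $\varepsilon\in(0,w]$, and let $A$ be a deterministic informed policy whose
expected simple regret after $n$ queries is at most $\varepsilon$. After
$C\Lambda^4n$ queries, Algorithm~\ref{alg} has expected simple regret at most
$C\varepsilon$.
\end{theorem}

The proof is in Section~\ref{sec:sim}. It assumes no regularity of $A$ as a function
of $M$. For the cumulative regret, write $\Lambda_n=\log\big(3n\log N(w/n)\big)$.

\begin{corollary}\label{cor:cum}
If some informed policy has $\E R_n\le R$, then for all $T\ge1$,
\[
\Rval_T\le C\Big(\Lambda_n^4\,w\,n+\frac Tn\,(R+w)\Big).
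\]
\end{corollary}

To see this, take $\varepsilon=\min\{w,(R+w)/n\}$. Either the given policy or a
constant one has expected simple regret at most $\varepsilon$. Since
$\varepsilon\ge w/n$, we have $\Lambda\le2\Lambda_n$. Run Algorithm~\ref{alg} for
$C\Lambda^4n$ queries, each of expected regret at most $\E\Omega=2w$, and then repeat
the best query. Read as a lower bound on $R$, the corollary settles the claim of the
erratum.

\begin{corollary}[RBF kernel]\label{cor:rbf}
Let $\X=[0,1]^d$ and $k(x,x')=\exp(-\|x-x'\|^2/2)$. For $d$ large enough and all
$T\ge d$,
\[
\Rreg_T\ge c\,d^{3/2}/\log^4d .
\]
Moreover, no regret policy satisfies \eqref{eq:cpv} with $T=d$ and $\delta=1/d$,
whatever the value of $\sigma>0$ used to define $\gamma_T$.
\end{corollary}

\begin{proof}
Sudakov's minoration on the $2^d$ vertices gives $w\ge c\sqrt d$. Dudley's bound with
a grid of step $d^{-2}$ gives $\log N(w/d)\le Cd\log d$, so $\Lambda_n\le C\log d$ for
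$n\le d$. Both inequalities can be found in \cite{blm}.

After $T_0$ value queries, the posterior mean is $\sum_{t\le T_0}\xi_te_t(x)$. Here the
$\xi_t$ are the standardized innovations, and $\sum_te_t(x)^2\le1$ is the reduction of
the variance at $x$. So every observed value is at most $(\sum_t\xi_t^2)^{1/2}$, and
$\Rval_{T_0}\ge T_0(w-\sqrt{T_0})\ge T_0w/2$ for $T_0=\lfloor w^2/4\rfloor$. Apply
Corollary~\ref{cor:cum} with this horizon and $n=\lfloor c'd/\log^4d\rfloor$, where
$c'$ is so small that the first term is at most $T_0w/4$. We get $R+w\ge cnw$, hence
$\Rreg_T\ge\Rreg_n\ge cwd/\log^4d$.

Hadamard's inequality gives $C_1\gamma_T\le T$. Since $R_d\le d\Omega$, the bounds
\eqref{eq:cpv} and \eqref{eq:moments} would give
$\E R_d\le9\sqrt{d\log2d}+6w\sqrt d$, which is $o(wd/\log^4d)$.
\end{proof}

The repair proposed in the erratum treats the optimal point as fixed before $f$ is
drawn. For the true maximizer, $r_t$ is nonnegative and cannot be a nondegenerate
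Gaussian variable.

\subsection{The exact relation between the regret exponents}
Our main result identifies the largest improvement that regret feedback can bring.

\begin{theorem}[Optimal speed-up from regret feedback]\label{thm:main}
Let $\beta\in[0,1)$.
\begin{enumerate}
\item[(i)] For every tame prior,
\[
\Rreg_T=\O(T^\beta)\quad\Longrightarrow\quad
\Rval_T=\O\big(T^{\frac1{2-\beta}}\log^4T\big).
\]
\item[(ii)] There is a tame prior on $\X=[0,1]$, with $k(x,x)\le1$, such that for all
large $T$,
\[
\Rreg_T=\O(T^\beta)\qquad\text{and}\qquad
\Rval_T\ge c_\beta\,T^{\frac1{2-\beta}}\log^{-11}T .
\]
The upper bound is achieved by a single policy that does not know $T$.
\end{enumerate}
\end{theorem}

Part (i) is Corollary~\ref{cor:cum} with $n=\lceil T^{1/(2-\beta)}\rceil$, since
$\Lambda_n=\O(\log n)$ for a tame prior. It holds for informed policies as well.
Part (ii) is proved in Section~\ref{sec:example}. Thus, if
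$a=\limsup_T\log\Rval_T/\log T$ is at least $1/2$, the corresponding exponent under
regret feedback is at least $2-1/a$, and this value is attained for every
$a\in[1/2,1)$. The case $\beta=0$ is a prior on which observing the regret replaces
$T^{1/2-o(1)}$ by a constant.

\subsection{Dependence on the size of the domain}
The size of the domain enters Theorem~\ref{thm:sim} only through $\log\log N$. Some
such dependence is necessary, because the digits of a Gaussian maximum can encode a
location.

\begin{theorem}[Reading a location in the maximum]\label{thm:digits}
There are centered GPs on finite sets $\X_K$, with
$\log\log|\X_K|=\O(K\log\log K)$, that have the following properties as $K\to\infty$.
A regret policy has expected simple regret $o(w)$ after two queries. For each
$p\in(0,1)$, every value policy has expected simple regret at least
$(1-\sqrt p-o(1))\,w$ after $K^p$ queries.
\end{theorem}

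For these priors we may take $n=2$ and $\varepsilon=o(w)$ with
$\Lambda=\O(K\log\log K)$. Hence the factor $\Lambda^4$ in Theorem~\ref{thm:sim} cannot
be replaced by $\Lambda^p$ for any $p<1$, nor by any function of $n$ and
$w/\varepsilon$ alone.

\section{Theoretical analysis}\label{sec:proofs}
\subsection{Analysis of the simulation scheme}\label{sec:sim}
The first three lemmas compare a run conditioned on $M=m$ with an unconditioned run.
In them, $\Pr$ is any Gaussian measure on $C(\X)$, not necessarily centered, $L\ge2$,
and $\theta=e^{-L^2/2}$. Inequalities containing $dm$ are inequalities between measures
on $(\ell,\infty)$.

\begin{lemma}\label{lem:half}
Suppose that $\Pr[M\le\ell]\ge\theta$. Then $\Pr[M\in dm]\le4L^2\,dm/(m-\ell)$. If
$\xi$ is a continuous affine function of $f$ with standard normal law and $I$ is a
half-line, then
\[
\Pr[M\in dm,\ \xi\in I]\le4L^2\big(\Pr[\xi\in I]+\theta\big)\frac{dm}{m-\ell}.
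\]
\end{lemma}

\begin{proof}
By symmetry we may take $I=[a,\infty)$. The function $H(m,a)=\Pr[M\le m,\xi\ge a]$ is
log-concave, and $H(\ell,-L)\ge\theta-\tail(L)\ge\theta/2$. Let $\ell<m'<m$,
$\lambda=(m-m')/(m-\ell)$ and $a'=a-\lambda(a+L)$. Then
\[
H(m',a')\ge H(m,a)^{1-\lambda}(\theta/2)^\lambda
\ge H(m,a)\big(1-\lambda\log(2/\theta)\big).
\]
On the other hand,
$H(m',a')\le H(m',a)+\lambda(a+L)_+\varphi(a)+\lambda^2(a+L)^2$. As
$\log(2/\theta)\le L^2$, we obtain
\[
H(m,a)-H(m',a)\le\lambda\big(L^2\tail(a)+(a+L)_+\varphi(a)\big)+\lambda^2(a+L)^2 .
\]
If $a\le L$, then $(a+L)_+\varphi(a)\le3L^2\tail(a)$ by \eqref{eq:mills}. If $a>L$,
then $(a+L)\varphi(a)\le2L\varphi(L)\le L\theta$. Summing over finer and finer
subdivisions of a compact interval of $(\ell,\infty)$ removes the term in $\lambda^2$
and proves the second claim. The first follows in the same way from the log-concavity
of $m\mapsto\Pr[M\le m]$.
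\end{proof}

We next extend this bound to adaptive queries. It is convenient to allow \emph{mixed}
queries, which are probability measures $\rho$ on $\X$ and return $\int f\,d\rho$. The
posteriors remain Gaussian. For a deterministic value policy with $n$ queries and
filtration $(\mathcal F_t)$, and for real numbers $h$ and $\ell$, define the events
\begin{equation}\label{eq:events}
\cE=\Big\{\max_{t\le n}y_t>h\Big\},\qquad
\cD=\cE\cup\Big\{\Pr[M>\ell\mid\mathcal F_n]\ge\tfrac34\Big\}.
\end{equation}

\begin{lemma}\label{lem:fixed}
Suppose that $\Pr[M\le\ell]\ge1/2$. For every deterministic value policy with $n$
mixed queries,
\[
\Pr[M\in dm,\ \cE]\le4L^2\big(\Pr[\cD]+6n\theta\big)\frac{dm}{m-\ell}.
\]
\end{lemma}

\begin{proof}
Let $q_t=\Pr[M\le\ell\mid\mathcal F_t]$, and let $\tau\ge1$ be the first $t\le n$ with
$q_t<\theta$, or $\tau=\infty$ if there is none. Condition on $\mathcal F_{t-1}$, on
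the event $\{\tau\ge t\}$. If $y_t$ has zero conditional variance, then $\tau\ne t$.
Otherwise let $\xi$ be its standardized version. We can write $f=\mu+\xi e+G$, with
$\mu$ and $e$ fixed and $G$ independent of $\xi$. So $q_t$ is a log-concave function of
$\xi$, with mean $q_{t-1}\ge\theta$. The event $\{q_t<\theta\}$ therefore says that
$\xi$ lies outside a nonempty interval, that is, in one of at most two disjoint
half-lines. Lemma~\ref{lem:half}, applied to the posterior and averaged, gives
\[
\Pr[M\in dm,\ \tau=t]\le4L^2\big(\Pr[\tau=t]+2\theta\big)\frac{dm}{m-\ell}.
\]
The first part of that lemma, applied given $\mathcal F_n$, gives
\[
\Pr[M\in dm,\ \cE,\ \tau>n]\le4L^2\Pr[\cE,\ \tau>n]\frac{dm}{m-\ell}.
\]
The sum of these bounds has the factor $\Pr[\cE\cup\{\tau\le n\}]+2n\theta$. Finally,
$(q_t)$ is a martingale, so
$\Pr[\tau\le n,\ q_n>1/4]\le4\E[q_\tau;\tau\le n]\le4\theta$. Hence
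$\Pr[\cE\cup\{\tau\le n\}]\le\Pr[\cD]+4\theta$.
\end{proof}

Lemma~\ref{lem:fixed} bounds a density outside a null set of values of $m$. An informed
policy uses a different value policy for each $m$, so we need one null set that serves
all policies. Let $z$ be a median of $M$. By Lemma~\ref{lem:half}, $M$ has a density
$g$ on $(z,\infty)$. Set $\nu_m=g(m)\Pr[\,\cdot\mid M=m]$.

\begin{lemma}\label{lem:informed}
For almost every $m>z$, the following holds simultaneously for all $\ell\in[z,m)$, all
$h$, and all deterministic value policies with $n$ queries:
\[
\nu_m(\cE)\le\frac{4L^2}{m-\ell}\big(\Pr[\cD]+6n\theta\big).
\]
\end{lemma}

\begin{proof}
Fix a countable base of $C(\X)$ that is closed under finite unions. By Lebesgue's
differentiation theorem, for almost every $m>z$ and all $O$ in this base, $\nu_m(O)$
is the limit of $(2s)^{-1}\Pr[|M-m|<s,\ f\in O]$ as $s\to0$. Fix such an $m$. Every
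open set $O$ is an increasing union of sets of the base, so
\[
\nu_m(O)\le\liminf_{s\to0}\frac1{2s}\Pr\big[|M-m|<s,\ f\in O\big].
\]
Suppose first that the policy makes mixed queries that are weakly continuous functions
of the past answers. Then each $y_t$ is a continuous function of $f$, the set $\cE$ is
open, and the claim follows from Lemma~\ref{lem:fixed}.

Now take a policy given by Borel maps $a_t:\R^{t-1}\to\X$, and let $\kappa>0$. Apply
Lusin's theorem to the image of the finite measure $\nu_m+\Pr$ under
$(y_1,\dots,y_{t-1})$. It gives a nonempty compact set on which $a_t$ is continuous
and whose complement has mass at most $\kappa/n$. By Dugundji's theorem
\cite{dugundji}, a continuous map from a closed subset of a metric space into a convex
subset of a locally convex space has a continuous extension with values in that
convex set. We thus extend $y\mapsto\delta_{a_t(y)}$ to a weakly continuous map from
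$\R^{t-1}$ to the probability measures on $\X$.

By induction on $t$, the resulting continuous policy has the same queries and answers
as the original one outside a set of $(\nu_m+\Pr)$-measure at most $\kappa$. The events
\eqref{eq:events} are determined by the queries and answers. So $\nu_m(\cE)$ and
$\Pr[\cD]$ change by at most $\kappa$, and we let $\kappa\to0$.
\end{proof}

The next lemma says that $M$ cannot be known very precisely unless a good point is also
known. Its second half is Nazarov's argument for the Gaussian surface area of a
polyhedron \cite{nazarov,cck}.

\begin{lemma}\label{lem:anti}
Let $\Pr$ be a posterior reached by Algorithm~\ref{alg} after the query $x_0$, with
mean $\mu$. If $z\ge\max\mu+24\varepsilon$, then $\Pr[z\le M\le z+4\eta]\le1/4$.
\end{lemma}

\begin{proof}
Write $f=\mu+G$, $N=N(\varepsilon)$ and $s=\varepsilon/\sqrt{2\log N}\le w$. Let $\X_0$
be the set of points with posterior standard deviation less than $s$. Choosing one point
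of $\X_0$ in each fiber of $\pi$ that meets it, we get
\[
\E\sup_{\X_0}G\le s\sqrt{2\log N}+2\,\E\|G-G\circ\pi\|_\infty\le3\varepsilon .
\]
This supremum is nonnegative because $G(x_0)=0$. Markov's inequality gives
$\Pr[\sup_{\X_0}f\ge z]\le1/8$.

Next take finitely many points outside $\X_0$. Write their values as
$f_j=\mu_j+\sigma_j\langle n_j,Z\rangle$, with $Z$ a standard Gaussian vector,
$\|n_j\|=1$ and $\sigma_j\ge s$, and discard duplicates. Put $d_j=(m-\mu_j)/\sigma_j$
and $\chi_j=\Pr[f_i<m\text{ for all }i\ne j\mid f_j=m]$. The density of $\max_jf_j$ at
$m$ is $\sum_j\varphi(d_j)\chi_j/\sigma_j$.

Let $B_j$ be the event that $\langle n_j,Z\rangle>d_j$ and that the orthogonal
projection of $Z$ on the hyperplane $\{f_j=m\}$ satisfies $f_i<m$ for all $i\ne j$.
Then $\Pr[B_j]=\tail(d_j)\chi_j$. These events are disjoint, because on $B_j$ the
nearest point of the polyhedron $\{\max_if_i\le m\}$ lies on the $j$th hyperplane and
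on no other. On $B_j$ we also have $(d_j)_+\le(\max G)/s$. By \eqref{eq:mills}, the
density is at most
\[
\frac1s\sum_j\big(1+(d_j)_+\big)\Pr[B_j]\le\frac1s\Big(1+\frac ws\Big)\le\frac{2w}{s^2}.
\]
Let the finite set increase to a dense subset of $\X\setminus\X_0$. By Fatou's lemma,
the supremum over $\X\setminus\X_0$ falls in an open interval $I$ with probability at
most $2w|I|/s^2$. It therefore falls in $[z,z+4\eta]$ with probability at most
$8w\eta/s^2=1/8$.
\end{proof}

We now define a potential. Let $m_+=y_0+J\eta$, and consider the grid
$\{y_0,y_0+\eta,\dots,m_+\}$. Let $\overline M$ be the least grid point that is at
least $M\wedge m_+$. If $b$ is the best value observed so far and $p_v$ is the
posterior probability that $\overline M=v$, set
\[
\Psi=\sum_v(v-b)_+\,\psi(p_v),\qquad\psi(p)=p\log(e/p).
\]
This is an entropy of $\overline M$ in which each value is weighted by the regret it
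would imply. Let $Y$ be the best value that $A$ finds when it is given the true maximum
of $f$. It is a function of $f$ alone, and $\E(M-Y)\le\varepsilon$ under the prior.

\begin{lemma}\label{lem:round}
Let $\Pr$ and $\E$ be conditional on the history at the start of a round. Let $\Delta$
be the expected decrease of $\Psi$ during the round, and
$\omega=\E[M-y_0;\,M>m_+]$. Then $\Delta\ge0$ and
\[
\E(M-b)\le C\big(\Lambda^2\Delta+\E(M-Y)+\omega+\varepsilon\big).
\]
\end{lemma}

\begin{proof}
\emph{Effect of queries on $\Psi$.}
Let a batch of value queries change $(b,p,\Psi)$ into $(b',p',\Psi')$. Then
\[
\Psi-\Psi'=\sum_v(v-b)_+\big(\psi(p_v)-\psi(p_v')\big)
+\sum_v\big((v-b)_+-(v-b')_+\big)\psi(p_v').
\]
Since $\E p_v'=p_v$, we have $\psi(p_v)-\E\psi(p_v')=\E\kl(p_v',p_v)$, where
$\kl(x,y)=x\log(x/y)-x+y\ge0$. In the second sum $\psi(p_v')\ge p_v'$, and $p_v'>0$
implies $v\ge b'\wedge m_+$. Therefore
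\begin{equation}\label{eq:drop}
\Psi-\E\Psi'\ge\E\sum_v(v-b)_+\kl(p_v',p_v)+\E\big[b'\wedge m_+-b\wedge m_+\big].
\end{equation}
Both terms are nonnegative. So $\Delta\ge0$, and further queries can only increase the
expected decrease. The round includes the query $\hat x$, and
$f(\hat x)\wedge m_+\ge f(\hat x)-(M-m_+)_+$, so \eqref{eq:drop} also gives
\begin{equation}\label{eq:greedy}
\Delta\ge\max\mu-b-\omega .
\end{equation}

\emph{Effect of one guess.}
Note that $z\ge b\ge y_0$. For $m=z+u\in(z+4\eta,m_+]$, let $h=(b+m)/2$, and let $\ell$
be the least grid point that is at least $z+u/2$. Then $h\le\ell\le m-u/4$. Let
$\cE_m$ and $\cD_m$ be the events \eqref{eq:events} for the policy $A_m$, and apply
\eqref{eq:drop} to its run. On $\cE_m$, we have $b'\wedge m_+-b\wedge m_+\ge h-b$. On
$\cD_m\setminus\cE_m$, the total mass of the grid points above $\ell$ goes from at most
$1/2$ to at least $3/4$. There, the log-sum inequality gives
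\[
\sum_{v>\ell}(v-b)\kl(p_v',p_v)\ge(h-b)\kl\big(\tfrac34,\tfrac12\big)\ge\frac{h-b}{20}.
\]
Averaging over the guess, we obtain
\begin{equation}\label{eq:guess}
\Delta\ge\frac1{40\log J}\int_{(z+4\eta,\,m_+]}\frac{m-b}{m-z}\,\Pr[\cD_m]\,dm .
\end{equation}

\emph{Comparison with the informed run.}
Choose $L^2=4\log(200nJ^2)$. Then $L^2\theta\le2e^{-L^2/4}=1/(100nJ^2)$, and both $L^2$
and $\log J$ are at most $C\Lambda$. Let $S=\{z+4\eta<M\le m_+,\ Y>(b+M)/2\}$. Under
$\nu_m$, the informed run is the run of $A_m$. By Lemma~\ref{lem:informed},
\eqref{eq:guess} and $m-b\le J\eta$,
\begin{align*}
\E[M-b;\,S]&=\int_{(z+4\eta,\,m_+]}(m-b)\,\nu_m(\cE_m)\,dm\\
&\le16L^2(\log J)\big(40\Delta+6n\theta J\eta\big)\le C\Lambda^2\Delta+\varepsilon .
\end{align*}
When $Y\le(b+M)/2$ we have $M-b\le2(M-Y)$. So $r_+=\E[M-b;\,M>z+4\eta]$ satisfies
\[
r_+\le C\Lambda^2\Delta+\varepsilon+2\,\E(M-Y)+\omega .
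\]
It remains to use $\E(M-b)\le r_++(z+4\eta-b)$. If $z\ge\max\mu+24\varepsilon$,
Lemma~\ref{lem:anti} gives $\Pr[M>z+4\eta]\ge1/4$, so $z+4\eta-b\le4r_+$. Otherwise
\eqref{eq:greedy} gives $z+4\eta-b\le\Delta+\omega+25\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $\bar r_i$ and $\bar\Psi_i$ be the unconditional means of $M-b$ and $\Psi$ at the
start of round $i$. Both are nonincreasing. By \eqref{eq:moments}, the mean of $\omega$
is at most $8w^2/(J\eta)\le\varepsilon$. Lemma~\ref{lem:round} then yields, for an
absolute constant $C_2$,
\begin{equation}\label{eq:rec}
\bar r_i\le C_2\Lambda^2(\bar\Psi_i-\bar\Psi_{i+1})+C_2\varepsilon .
\end{equation}
We have $\psi(p)\le p\log(e/q)+q$ for all $q>0$. Taking $q=(J+1)^{-2}$ and using
$\overline M\le M+\eta$, we get $\bar\Psi_i\le C_3\Lambda(\bar r_i+\varepsilon)$ with
$C_3\ge1$. With $C_4=C_3(C_2+1)$, the two inequalities combine into
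\[
\bar\Psi_{i+1}-C_4\Lambda\varepsilon\le
\Big(1-\frac1{C_4\Lambda^3}\Big)\big(\bar\Psi_i-C_4\Lambda\varepsilon\big).
\]
Since $\bar\Psi_0\le2C_3\Lambda w$ and $e^{-\Lambda}\le\varepsilon/w$, we have
$\bar\Psi_i\le C\Lambda\varepsilon$ after $\lceil C_4\Lambda^4\rceil$ rounds. Averaging
\eqref{eq:rec} over the next $\lceil\Lambda^3\rceil$ rounds shows that
$\bar r_i\le C\varepsilon$ at their end. Each round uses $n+1$ queries.
\end{proof}

\subsection{Analysis of the extremal priors}\label{sec:example}
We prove Theorem~\ref{thm:main}(ii). The prior has a base, which is optimized at
bounded cost, and a sequence of side branches. Each branch has a small chance of rising
above the base, and is costly to inspect. Regret feedback tells the learner whether any
branch does so. A learner who sees only values must inspect many branches or risk
missing the optimum.

\paragraph{Construction.}
Let $Z_i$ and $V_j$ be independent standard normal variables, and
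$U_i=\sum_{l>i}l^{-3}|Z_l|$. For $i\ge1$ its mean $u_i$ is of order $i^{-2}$, and $U_i$
is the supremum of a GP with variances at most $i^{-5}$. Hence
\begin{equation}\label{eq:conc}
\Pr\big[|U_i-u_i|>\lambda u_i\big]\le2e^{-c\lambda^2i}.
\end{equation}
For large $j$, define
\[
p_j=\frac{j^{\beta-2}}{\log^2j},\qquad z_j=\tail^{-1}(p_j),\qquad
i_j=\lceil\log^4j\rceil,\qquad a_j=u_{i_j},\qquad W_j=\frac{a_jV_j}{z_j}.
\]
Then $z_j$ is of order $\sqrt{\log j}$ and $a_j$ is of order $\log^{-8}j$. By
\eqref{eq:mills}, $\tail(z_j-1/z_j)\le Cp_j$ and $\tail(z_j+2/z_j)\ge cp_j$. Let
$\cA_j=\{|U_{i_j}-a_j|\le a_j/z_j^2\}$. By \eqref{eq:conc}, its complement has
probability at most $2e^{-c\log^2j}$. On $\cA_j$, the inequality $W_j>U_{i_j}$ forces
$V_j>z_j-1/z_j$. Consequently
\begin{equation}\label{eq:win}
\Pr[\cA_j^c]+\Pr[W_j>U_{i_j}]\le Cp_j .
\end{equation}
Fix $j_0$ such that $i_j\le j$ and $z_j\ge2$ for $j\ge j_0$, and such that the sum of
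\eqref{eq:win} over $j\ge j_0$ is at most $1/5$. From now on $j\ge j_0$.

Let $\X$ be the set of pairs of sequences $(s,v)$, with $s\in[-1,1]^{\mathbb N}$, of
two types. On the \emph{base}, $v=0$. On \emph{branch $j$}, $v=\lambda e_j$ with
$0<\lambda\le1$ and $e_j$ the $j$th unit sequence, and $s_i=0$ for all $i>i_j$. This
set is compact and metrizable in the product topology. Define
\[
f(s,v)=\sum_ii^{-3}s_iZ_i+\sum_jv_jW_j .
\]
A union bound gives $\E\sup_j|V_j|/z_j<\infty$. So $W_j\to0$ almost surely, and $f$ is
continuous. Its maximum is
\[
M=U_0+\Theta,\qquad\Theta=\sup_j\,(W_j-U_{i_j})_+ .
\]
When $\Theta>0$, the supremum is attained at some index $j^\star$.

To check tameness, erase the coordinates $s_i$ with $i>C\varepsilon^{-1/2}$ and the
coordinates $v_j$ with $\log j>C\varepsilon^{-1/8}$. Round the others toward zero, to
multiples of $c\varepsilon$. This maps $\X$ into itself with expected error at most
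$\varepsilon$, so $\log N(\varepsilon)=\O(1/\varepsilon)$.

The prior can be moved to $[0,1]$. The base and the branches are convex, the branches
are open in $\X$, and each point $(s,v)$ is joined to $(s,0)$ by a segment. So $\X$ is
connected, and every point has arbitrarily small product neighborhoods that meet $\X$
in a connected set. By the Hahn--Mazurkiewicz theorem there is a continuous surjection
$\iota:[0,1]\to\X$. It has the Borel right inverse $x\mapsto\min\iota^{-1}(x)$. Hence
$f\circ\iota$ has the same optimal regrets and the same $N(\varepsilon)$ as $f$.
Multiplying by a constant ensures $k(x,x)\le1$. The next two lemmas therefore complete
the proof.

\begin{lemma}\label{lem:upper}
For this prior, one regret policy satisfies $\E R_T\le CT^\beta$ for all $T\ge1$.
\end{lemma}

\begin{proof}
The policy first queries $(0,0)$, where $f=0$. It thus observes $M$, and can convert
all later regrets into values. It then performs steps $t=1,2,\dots$ as follows.
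\begin{enumerate}
\item Query the base at $s=(\sgn Z_1,\dots,\sgn Z_{t-1},1,0,\dots)$. This costs at most
$\Theta+2U_{t-1}$. It reveals $Z_t$, and hence the number
$\Theta+U_t=M-\sum_{i\le t}i^{-3}|Z_i|$.
\item If $t\ge j_0$ and $\Theta+U_t>t^{-3/2}$, inspect the first branch $j$ not yet
inspected, by querying $v=e_j$ and $s=(\sgn Z_1,\dots,\sgn Z_{i_j},0,\dots)$. These
signs are known because $i_j\le j\le t$.
\end{enumerate}
As soon as a query has zero regret, the policy repeats it forever.

The first query and the terms $2U_{t-1}$ have bounded total expectation. On
$\{\Theta=0\}$, the inspections cost at most $\Omega\sum_t\mathbf1\{U_t>t^{-3/2}\}$.
This has finite expectation by \eqref{eq:conc} and the Cauchy--Schwarz inequality.

On $\{\Theta>0\}$, the inspection of $j^\star$ has zero regret. Until then, an
inspection occurs at every step $t\ge\max(j_0,\Theta^{-2/3})$. So there are at most
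$j^\star$ inspections and at most $\Theta^{-2/3}+j^\star$ steps. The remaining regret
up to time $T$ is thus at most $\Theta^{1/3}+2\Omega\min(j^\star,T)$. Since $\Omega$
has Gaussian tails, \eqref{eq:win} gives
$\E[\Omega;\,W_j>U_{i_j}]\le Cp_j\sqrt{\log j}$. Therefore
\[
\E R_T\le C+C\sum_j\min(j,T)\,\frac{j^{\beta-2}}{\log^{3/2}j}\le CT^\beta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
For this prior and all large $T$, $\Rval_T\ge c\,T^{1/(2-\beta)}\log^{-11}T$.
\end{lemma}

\begin{proof}
We help the learner by revealing all the $Z_i$ at the start, and revealing $V_j$ when
it first queries branch $j$. Given its history, the unrevealed $V_j$ are independent
standard normal variables. Let $n=\lfloor T^{1/(2-\beta)}\rfloor$, and let $Q$ be the
number of branches $j\in(n,2n]$ queried by time $T$. The event $\cA=\bigcap_j\cA_j$ is
known from the start, and $\Pr[\cA,\ \Theta=0]\ge4/5$.

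The first query on branch $j$ has conditional mean value at most $U_0-U_{i_j}$, while
$M\ge U_0$. On $\cA$, its conditional expected regret is thus at least $a_j/2$. So
$\E R_T\ge\frac12a_{2n}\E[Q;\cA]$. If $\Pr[\cA,\ Q>n/2]\ge2/5$, this is at least
$cn\log^{-8}T$ and we are done.

Otherwise, consider the event that $\cA$ holds, that $Q\le n/2$, and that
$W_j\le U_{i_j}$ for every branch queried. It is determined by the history and has
probability at least $2/5$. On it, all $T$ values are at most $U_0$, so
$R_T\ge T\Theta$. At least $n/2$ branches in $(n,2n]$ are unrevealed. As
$np_{2n}\le1$, with conditional probability at least $cnp_{2n}$ one of them has
$V_j>z_j+2/z_j$. On $\cA$, this implies $\Theta\ge a_j/z_j^2$. Since
$Tn^{\beta-2}\ge1$, we conclude that
\[
\E R_T\ge c\,T\,np_{2n}\,\frac{a_{2n}}{z_{2n}^2}\ge c\,n\log^{-11}T .\qedhere
\]
\end{proof}

\subsection{Analysis of the encoding example}
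\begin{proof}[Proof of Theorem~\ref{thm:digits}]
Let $a=\sqrt{2\log K}-1$, $\rho=1/(8\log K)$ and $H=\lceil\exp(\rho^{-4K})\rceil$. Take
independent standard normal variables $Z_1,\dots,Z_K,V_1,\dots,V_H$, and put
$W_i=V_i/\E\max_lV_l$. The set $\X_K$ consists of a point $0$, the indices $j\le K$,
and the pairs $(j,i)$ with $j\le K$ and $i\le H$. It has the announced size. Define
\[
f(0)=0,\qquad f(j)=Z_j,\qquad f(j,i)=\rho^jZ_j+(a+2-\rho^ja)\,W_i .
\]
The variable $W^\star=\max_iW_i$ has mean $1$ and variance at most $C\rho^{4K}$, and
\[
\Big|\max_if(j,i)-(a+2)-\rho^j(Z_j-a)\Big|\le(a+2)\,|W^\star-1| .
\]
With probability tending to one, the following three events hold.
\begin{itemize}
\item The right-hand side above is at most $\rho^{K+1}$, by Chebyshev's inequality.
\item We have $a<\max_jZ_j\le a+2$.
\item The first index $j^\star$ with $Z_{j^\star}>a$ has $Z_{j^\star}-a\ge8\rho$.
Indeed, by \eqref{eq:mills} this fails with probability at most $8\rho(a+2)$.
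\end{itemize}
On these events, $\max_j\rho^j(Z_j-a)$ is attained at $j^\star$, and
\[
M-(a+2)\in\big[7\rho^{j^\star+1},\,3\rho^{j^\star}\big].
\]
These intervals are disjoint for distinct values of $j^\star$. A regret policy can
therefore query $0$, read $j^\star$ from $r_1=M$, and query $j^\star$ with regret at
most $3$. By \eqref{eq:moments}, the exceptional event contributes $o(w)$ to the
expected simple regret. Since $w\ge(1-o(1))\sqrt{2\log K}$, the total is $o(w)$.

Each query involves at most one $Z_j$ and one $W_i$. Suppose that both are revealed to
a value policy. Its first $K^p$ queries then uncover at most $K^p$ independent variables
of each kind, and each value is at most $(Z_j)_++(a+2)|W_i|$. The expected best value
is thus at most $\sqrt{2p\log K}+o(1)\le(\sqrt p+o(1))\,w$.
\end{proof}

\section{Practical considerations}\label{sec:practice}
\paragraph{Size of the overhead.}
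For the RBF kernel on $[0,1]^d$ with length scale $l$, the quantity $\Lambda$ grows
like $\log d$ in the dimension and like $\log\log(1/l)$ in the length scale. The
comparison thus remains informative in high dimension. Algorithm~\ref{alg} needs the
posterior median of $M$, and we have not optimized its constants. Our bounds leave
room for the practical gains reported in \cite{nguyen}.

\paragraph{Scope.}
We compared regret feedback with exact values in order to separate its effect from that
of removing the noise. The lower bounds of Corollary~\ref{cor:rbf} and
Theorem~\ref{thm:main}(ii) also hold with noisy observations, since a learner can add
the noise itself. Theorem~\ref{thm:main} concerns expected regret, which a guarantee of
the form \eqref{eq:cpv} controls through the choice $\delta=T^{-2}$. The extremal
priors are not stationary, and we do not know whether a stationary prior attains the
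same exponents.

\section{Conclusion}
For tame Gaussian priors, observing the instantaneous regret can lower a regret
exponent $a\in[1/2,1)$ to $2-1/a$, and no further. The exponential speed-up sought in
\cite{cpv} is therefore possible for some priors, but the general guarantee
\eqref{eq:cpv} fails under this feedback for every algorithm. Two gaps remain: the
powers of $\log T$ in Theorem~\ref{thm:main} do not match, and the optimal power of
$\Lambda$ in Theorem~\ref{thm:sim} is only known to lie between $1$ and $4$.

\end{document}
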